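\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{(A\arabic{assumption})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ham}{\mathsf{H}}
\newcommand{\fd}[1]{\frac{\delta #1}{\delta\mu}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\spt}{spt}

\title{A Direct Proof of the Maximum Principle\\ for Nonlocal Balance Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pogodaev and Staritsyn derived Pontryagin's maximum principle for a free-endpoint Mayer problem governed by a nonlocal balance law, using the maximum principle in a Wasserstein space. We give a short direct proof under the same hypotheses: the initial measure has compact support, controls depend on time only, and the data obey growth bounds and have locally Lipschitz first derivatives. The costate is a single scalar function, and the proof uses one duality identity twice. Both of their versions of the principle follow, with explicit formulas for the costates. Each version needs a misprint corrected, as an example shows.
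\end{abstract}

\section{Introduction}

This note concerns the optimal control problem
\[
(P)\qquad \ell(\mu_T)\to\inf,\qquad u\in\mathcal U\doteq L^\infty(I;U),\qquad I\doteq[0,T],
\]
in which the state obeys the nonlocal balance law
\begin{equation}\label{eq:law}
\partial_t\mu_t+\nabla_x\cdot\big[F_t(u_t,\mu_t)\,\mu_t\big]=G_t(u_t,\mu_t)\,\mu_t,\qquad \mu_0=\vartheta .
\end{equation}
The setting is that of Pogodaev and Staritsyn \cite{PS25}:
\begin{itemize}
\item States belong to the cone $\X$ of finite nonnegative Borel measures on $\R^n$ with compact support, and $\vartheta\in\X$ has unit mass.
\item The set $U\subset\R^m$ is compact. A control together with its trajectory is called a \emph{process}.
\item The velocity $F_t(u,\mu,x)\in\R^n$, the growth rate $G_t(u,\mu,x)\in\R$ and the cost $\ell(\mu)\in\R$ may all be nonlinear in $\mu$. Their regularity is specified in Section~\ref{sec:ass}.
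\end{itemize}

\subsection{Motivation}

Equation \eqref{eq:law} describes interacting agents whose positions and weights both evolve. The main result of \cite{PS25} is Pontryagin's maximum principle (PMP) for $(P)$, given in two versions \cite[Theorems 2 and 3]{PS25}. Its proof treats the weight as an extra coordinate. This lifts \eqref{eq:law} to a continuity equation for probability measures on $\R^{n+1}$. The hypotheses are transferred to the lifted problem, the PMP in Wasserstein space \cite{BR19,BF21} is applied, and the conclusion is projected back. The second version also uses the decoupled adjoint system of \cite{CPS23}.

The variational work is thus contained in the imported theorems. These rest on differential calculus along transport plans and on differentiating a nonlocal flow with respect to a perturbation. For conservative dynamics there is also the Lagrangian proof of Averboukh and Khlopin \cite{AK22}, and Urrea and Treum\'un \cite{UT26} have recently treated nonsmooth costs and state constraints. Both expand the perturbed particle trajectories to first order. As noted in \cite{UT26}, the dynamics lifted to $L^2$ need not be Fr\'echet differentiable, so abstract results requiring this property offer no shortcut.

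\subsection{Goals. Main Ideas. Contribution and Novelty}

Our goal is to prove both versions without these tools. Equation \eqref{eq:law} is defined by its action on test functions, so we take a test function as the costate. Testing two trajectories against one solution of a backward linear equation gives an exact identity for their difference. With zero right-hand side in the backward equation, the identity shows that a needle variation of length $\epsilon$ moves the state by $O(\epsilon)$. With the right-hand side of the adjoint equation, it gives the maximum condition (Theorem~\ref{th:main}).

This argument needs no lifted problem, no transport plans and no linearized state equation. We never have to show that the perturbed trajectory is differentiable in $\epsilon$. The two versions in \cite{PS25} then follow by a change of variables (Theorems~\ref{th:I} and~\ref{th:II}). In particular, their $n+1$ adjoint measures are $\nabla\phi_t\,\mu_t$ and $\phi_t\,\mu_t$ for one function $\phi$. Beyond textbook analysis and ODE theory, we quote only the well-posedness of \eqref{eq:law}, which is needed to pose $(P)$.

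Two formulas in \cite{PS25} are misprinted: one has a pair of variables interchanged, and the other has a wrong sign. We prove the corrected statements. Remark~\ref{rem:misprints} lists the corrections, and Example~\ref{ex} shows that the statements fail without them.

The ingredients have precedents. Needle variations and increment formulas go back to \cite{PBGM,Roz}. Scalar adjoint equations are standard in mean field type control with diffusion \cite{BFY,ACFK}, and one is used for coagulation--fragmentation in \cite{Sar26}. Their link with the vector-valued Wasserstein costate is derived formally, for conservative dynamics, in \cite{BPTT}. Estimating measure solutions through a dual problem is familiar from structured population models \cite{GLM}. The closest work in method is that of Goncharova, Pogodaev and Staritsyn \cite{GPS}, who obtain exact increment formulas and the PMP when $(P)$ is linear in the state. What we add is a duality proof for the nonlinear problem under the hypotheses of \cite{PS25}, and the identification of the costates.

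\subsection{Notations and Conventions}

Vectors are columns and gradients are rows. We write $\langle\sigma,\zeta\rangle=\int\zeta\dd\sigma$, and $\sharp$ denotes the pushforward. The two coefficients of \eqref{eq:law} are collected in a column, and a function is collected with its gradient in a row:
\[
V\doteq\begin{bmatrix}F\\ G\end{bmatrix},\qquad J\zeta\doteq[\,\nabla\zeta\ \ \zeta\,],\qquad\text{so that}\qquad J\zeta\cdot V=\nabla\zeta\cdot F+\zeta\,G .
\]

Distances between measures are taken in the Kantorovich--Rubinstein norm
\[
\|\sigma\|_K\doteq\sup\{\langle\sigma,\zeta\rangle:\ |\zeta|\le1,\ \mathrm{Lip}(\zeta)\le1\}.
\]
By mollification, the supremum may be restricted to $\zeta\in\mathcal C^1(\R^n)$. For a closed ball $E$ and a scalar or vector function $\zeta$ of class $\mathcal C^1$, put $\|\zeta\|_E\doteq\max_E(|\zeta|+|D_x\zeta|)$. Composing $\zeta$ with the nearest-point projection onto $E$ shows that
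\begin{equation}\label{eq:KR}
|\langle\sigma,\zeta\rangle|\le\|\sigma\|_K\,\|\zeta\|_E\qquad\text{if }\spt\sigma\subset E .
\end{equation}

A map of measures and points has a property \emph{locally} if it has that property whenever all supports and points are confined to a compact set. The letter $c$ denotes constants that may change from line to line. They never depend on time or on the perturbed control.

\section{Reduction to a Scalar Adjoint Equation}

\subsection{Calculus on the Space of Measures}

We use the derivatives of \cite{PS25}, which are adapted from \cite{CDLL}.

\begin{definition}
A function $\Phi\colon\X\to\R$ belongs to $\mathcal C^1(\X)$ if there is a function $\fd\Phi(\mu,x)$, continuously differentiable in $x$, such that
\begin{equation}\label{eq:flat}
\lim_{\lambda\to0+}\frac{\Phi(\mu+\lambda(\mu'-\mu))-\Phi(\mu)}{\lambda}=\Big\langle\mu'-\mu,\fd\Phi(\mu)\Big\rangle\qquad\text{for all }\mu,\mu'\in\X,
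\end{equation}
and both the \emph{flat derivative} $\fd\Phi$ and the \emph{intrinsic derivative} $\nabla_\mu\Phi\doteq\nabla_x\fd\Phi$ are locally bounded and locally Lipschitz.
\end{definition}

Vector functions are treated by components, with $D_\mu$ in place of $\nabla_\mu$. The variable created by differentiation always comes last. Thus in $\fd{V_t}(u,\mu,x,x')$ the field is evaluated at $x$ and mass is added at $x'$.

Let $\mu,\mu'\in\X$ be supported in a ball $E$, and put $\sigma=\mu'-\mu$. Applying \eqref{eq:flat} at $\mu+\lambda\sigma$, towards $\mu'$ and towards $\mu$, gives $\frac{\mathrm d}{\mathrm d\lambda}\Phi(\mu+\lambda\sigma)=\langle\sigma,\fd\Phi(\mu+\lambda\sigma)\rangle$ on $[0,1]$. Since $\|\fd\Phi(\mu+\lambda\sigma)-\fd\Phi(\mu)\|_E\le c_{\Phi,E}\|\sigma\|_K$, integration and \eqref{eq:KR} yield Taylor's formula
\begin{equation}\label{eq:taylor}
\Big|\Phi(\mu')-\Phi(\mu)-\Big\langle\sigma,\fd\Phi(\mu)\Big\rangle\Big|\le c_{\Phi,E}\,\|\sigma\|_K^2 .
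\end{equation}

\subsection{Assumptions}\label{sec:ass}

The following hypotheses of \cite{PS25} are in force throughout.

\begin{assumption}\label{A1}
The map $V$ is continuous in $(t,u)$. It is locally Lipschitz in $(\mu,x)$, uniformly in $(t,u)$. For some $C>0$, one has $|F_t(u,\mu,x)|\le C(1+\mu(\R^n))$ and $|G_t(u,\mu,x)|\le C$ everywhere.
\end{assumption}

\begin{assumption}\label{A2}
The map $V$ is of class $\mathcal C^1$ in $x$ and of class $\mathcal C^1(\X)$ in $\mu$. The derivatives $D_xV$ and $D_\mu V$ are continuous in $(t,u)$. In the other variables they are locally bounded and locally Lipschitz, uniformly in $(t,u)$. Finally, $\ell\in\mathcal C^1(\X)$.
\end{assumption}

The condition on $\ell$ is implicit in \cite{PS25}, where it is used to form the terminal conditions.

\subsection{State Equation}

A trajectory is a curve $\mu\colon I\to\X$ with $\mu_0=\vartheta$ such that, for every $\zeta\in\mathcal C^1(\R^n)$, the function $t\mapsto\langle\mu_t,\zeta\rangle$ is absolutely continuous and
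\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\langle\mu_t,\zeta\rangle=\Ham_t(u_t,\mu_t,\zeta)\quad\text{a.e.},\qquad\text{where}\quad
\Ham_t(w,\mu,\zeta)\doteq\big\langle\mu,J\zeta\cdot V_t(w,\mu)\big\rangle .
\end{equation}
Under \ref{A1}, each control has exactly one trajectory \cite[Theorem~1]{PS22}. The function $\Ham$ will be our Hamiltonian.

Taking $\zeta=1$ gives $\mu_t(\R^n)\le e^{CT}$, so $|F|\le\kappa\doteq C(1+e^{CT})$ along every trajectory. By \eqref{eq:weak}, trajectories are therefore Lipschitz in $\|\cdot\|_K$. Next, let $|x|\le r_0$ on $\spt\vartheta$ and take $\zeta=e^{p\cdot x}$. Gronwall's lemma gives
\[
\langle\mu_t,e^{p\cdot x}\rangle\le e^{CT+(r_0+\kappa T)|p|}.
\]
Letting $p\to\infty$ along rays, we see that $|x|\le r_0+\kappa T$ on $\spt\mu_t$. From now on, $E$ is a closed ball that contains the supports of all trajectories, and $E'$ is its closed $\kappa T$-neighbourhood.

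\subsection{Duality Identity}

Fix a reference process $(u,\mu)$, with $u$ Borel, and put
\[
v_t=\begin{bmatrix}f_t\\ g_t\end{bmatrix}\doteq V_t(u_t,\mu_t).
\]
This field is bounded, Borel and $\mathcal C^1$ in $x$, and $D_xv$ is bounded on compact subsets of $I\times\R^n$. Let $X_{t,s}$ be the flow of $f$ from time $t$ to time $s$. By classical ODE theory \cite[Chapter~2]{BP}, each $X_{t,s}$ is a $\mathcal C^1$ diffeomorphism, $X$ and $D_xX$ are continuous in $(t,s,x)$, and $D_xX$ solves the variational equation. For $t\le s$ define
\[
Y_{t,s}\doteq\exp\int_t^s g_r\circ X_{t,r}\dd r,\qquad S_{t,s}\zeta\doteq Y_{t,s}\,(\zeta\circ X_{t,s}).
\]
The flow property, the chain rule and the inclusion $X_{t,s}(E)\subset E'$ give
\begin{equation}\label{eq:S}
S_{t,r}S_{r,s}=S_{t,s},\qquad \partial_sS_{t,s}\zeta=S_{t,s}(J\zeta\cdot v_s),\qquad \|S_{t,s}\zeta\|_E\le c\,\|\zeta\|_{E'} .
\end{equation}

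Call $h\colon I\times\R^n\to\R$ \emph{admissible} if it is Borel and $\mathcal C^1$ in $x$, with $Jh$ bounded on compact sets. For admissible $h$ and $\zeta\in\mathcal C^1(\R^n)$, the backward problem
\[
\partial_t\phi_t+J\phi_t\cdot v_t=-h_t,\qquad\phi_s=\zeta,
\]
is understood along characteristics. That is, its solution is
\begin{equation}\label{eq:duhamel}
\phi_t=S_{t,s}\zeta+\int_t^sS_{t,r}h_r\dd r,\qquad 0\le t\le s .
\end{equation}
By dominated convergence, $J\phi$ is continuous in $(t,x)$.

For any process $(\tilde u,\tilde\mu)$ we write
\[
\sigma_t\doteq\tilde\mu_t-\mu_t,\qquad \Delta_t\doteq V_t(\tilde u_t,\tilde\mu_t)-v_t .
\]

\begin{lemma}\label{lem:dual}
If $\phi$ is given by \eqref{eq:duhamel}, then
\begin{equation}\label{eq:dual}
\langle\sigma_s,\phi_s\rangle=\int_0^s\Big(\langle\tilde\mu_t,J\phi_t\cdot\Delta_t\rangle-\langle\sigma_t,h_t\rangle\Big)\dd t .
\end{equation}
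Moreover, $\mu_s=(X_{0,s})_\sharp(Y_{0,s}\,\vartheta)$.
\end{lemma}

\begin{proof}
For $0\le a<b\le s$, formulas \eqref{eq:S} and \eqref{eq:duhamel} give
\begin{equation}\label{eq:step}
\phi_a=S_{a,b}\phi_b+\int_a^bS_{a,t}h_t\dd t=\phi_b+\int_a^bS_{a,t}(J\phi_b\cdot v_t+h_t)\dd t .
\end{equation}
Combine this with \eqref{eq:weak} for $\tilde\mu$ and the test function $\phi_b$:
\[
\langle\tilde\mu_b,\phi_b\rangle-\langle\tilde\mu_a,\phi_a\rangle
=\int_a^b\Big(\big\langle\tilde\mu_t,J\phi_b\cdot(v_t+\Delta_t)\big\rangle-\big\langle\tilde\mu_a,S_{a,t}(J\phi_b\cdot v_t+h_t)\big\rangle\Big)\dd t .
\]
Sum over a partition of $[0,s]$ and let its mesh tend to zero. The integrands stay bounded. For fixed $t$, we have $J\phi_b\to J\phi_t$, $X_{a,t}\to\mathrm{id}$ and $Y_{a,t}\to1$ locally uniformly, while $\tilde\mu_a\to\tilde\mu_t$ weakly. Hence
\[
\langle\tilde\mu_s,\phi_s\rangle-\langle\vartheta,\phi_0\rangle=\int_0^s\langle\tilde\mu_t,J\phi_t\cdot\Delta_t-h_t\rangle\dd t .
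\]
The same formula holds for the reference process, with $\Delta=0$. Subtracting it gives \eqref{eq:dual}. For the reference process and $h=0$, the formula reads $\langle\mu_s,\zeta\rangle=\langle\vartheta,S_{0,s}\zeta\rangle$, which is the last assertion.
\end{proof}

The first use of \eqref{eq:dual} is a stability estimate.

\begin{lemma}\label{lem:stab}
If $\tilde u=u$ outside a set $A\subset I$ of measure $\epsilon$, then
\[
\max_{t\in I}\|\sigma_t\|_K\le c\,\epsilon,\qquad\int_0^T\|\Delta_t\|_E\dd t\le c\,\epsilon .
\]
\end{lemma}

\begin{proof}
The hypotheses on $V$ and $D_xV$ give $\|\Delta_t\|_E\le c\,(\|\sigma_t\|_K+\mathbf 1_A(t))$. Apply \eqref{eq:dual} with $h=0$ and $|\zeta|,|\nabla\zeta|\le1$. Then $\|\phi_t\|_E\le c$ by \eqref{eq:S}, and the supremum over $\zeta$ yields
\[
\|\sigma_s\|_K\le c\int_0^s\|\Delta_t\|_E\dd t\le c\,\epsilon+c\int_0^s\|\sigma_t\|_K\dd t .
\]
Gronwall's lemma gives both bounds.
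\end{proof}

\subsection{Adjoint Equation}

The dependence of $V$ on the measure enters through the operator
\[
B_t\zeta(x)\doteq\int J\zeta(x')\cdot k_t(x',x)\dd\mu_t(x'),\qquad k_t(x',x)\doteq\fd{V_t}(u_t,\mu_t,x',x).
\]
The \emph{adjoint equation} is Hamilton's equation $\partial_t\phi=-\delta\Ham/\delta\mu$, written out as
\begin{equation}\label{eq:adj}
\partial_t\phi_t+J\phi_t\cdot v_t=-B_t\phi_t,\qquad\phi_T=-\fd\ell(\mu_T).
\end{equation}
A solution is a function $\phi$, with $J\phi$ continuous on $I\times\R^n$, that has this terminal value and satisfies \eqref{eq:duhamel} with $s=T$ and $h_t=B_t\phi_t$.

\begin{lemma}\label{lem:adj}
Problem \eqref{eq:adj} has a unique solution, and $h_t=B_t\phi_t$ is admissible.
\end{lemma}

\begin{proof}
Taking $\mu'=\mu_t+\delta_x$ in \eqref{eq:flat} gives
\[
k_t(x',x)=\lim_{\lambda\to0+}\lambda^{-1}\big(V_t(u_t,\mu_t+\lambda\delta_x,x')-V_t(u_t,\mu_t,x')\big).
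\]
As $\|\delta_x\|_K=1$, \ref{A1} shows that $k$ is Borel and bounded on compact sets. By \ref{A2}, its derivative in $x$ is continuous in $x$ and bounded on compact sets. Thus $B_t\phi_t$ is admissible whenever $J\phi$ is continuous, and
\[
\|S_{t,r}B_r\phi_r\|_E\le c\,\|B_r\phi_r\|_{E'}\le c\,\|\phi_r\|_E .
\]
Consequently, the Volterra operator $(\mathcal V\phi)_t\doteq\int_t^TS_{t,r}B_r\phi_r\dd r$ satisfies
\[
\max_t\|(\mathcal V^j\phi)_t\|_E\le\frac{(cT)^j}{j!}\,\max_t\|\phi_t\|_E .
\]
The same holds, with another constant, for any larger ball in place of $E$. So the equation $\phi=S_{\cdot,T}\phi_T+\mathcal V\phi$ is uniquely solved by its Neumann series.
\end{proof}

\subsection{Pontryagin's Maximum Principle}

The second use of \eqref{eq:dual} gives the maximum condition.

\begin{theorem}[PMP for problem $(P)$: scalar version]\label{th:main}
Assume \ref{A1} and \ref{A2}. Let $(u,\mu)$ be optimal for $(P)$, and let $\phi$ solve \eqref{eq:adj}. Then
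\begin{equation}\label{eq:max}
\Ham_t(u_t,\mu_t,\phi_t)=\max_{w\in U}\Ham_t(w,\mu_t,\phi_t)\qquad\text{for a.e. }t\in I .
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau\in(0,T)$ be a Lebesgue point of the left-hand side of \eqref{eq:max}, and let $w\in U$. Put $\tilde u=w$ on $(\tau,\tau+\epsilon)$ and $\tilde u=u$ elsewhere. By \eqref{eq:taylor}, Lemma~\ref{lem:stab} and optimality,
\begin{equation}\label{eq:opt}
\langle\sigma_T,\phi_T\rangle\le\ell(\mu_T)-\ell(\tilde\mu_T)+c\,\epsilon^2\le c\,\epsilon^2 .
\end{equation}
Apply \eqref{eq:dual} with $s=T$ and $h_t=B_t\phi_t$. Substitute $\tilde\mu_t=\mu_t+\sigma_t$ in the first term and use Fubini's theorem in the second. The result is
\begin{equation}\label{eq:incr}
\begin{split}
\langle\sigma_T,\phi_T\rangle={}&\int_\tau^{\tau+\epsilon}\big(\Ham_t(w,\mu_t,\phi_t)-\Ham_t(u_t,\mu_t,\phi_t)\big)\dd t\\
&+\int_0^T\langle\mu_t,J\phi_t\cdot R_t\rangle\dd t+\int_0^T\langle\sigma_t,J\phi_t\cdot\Delta_t\rangle\dd t,
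\end{split}
\end{equation}
where
\[
R_t(x)\doteq V_t(\tilde u_t,\tilde\mu_t,x)-V_t(\tilde u_t,\mu_t,x)-\langle\sigma_t,k_t(x,\cdot)\rangle .
\]
We claim that both integrals in the second line of \eqref{eq:incr} are $o(\epsilon)$.

By \ref{A1}, \eqref{eq:KR}, the bounds on $k$ and Lemma~\ref{lem:stab}, we have $|R|\le c\,\epsilon$ on $I\times E$. For fixed $(t,x)$ and small $\epsilon$ we have $\tilde u_t=u_t$, so $R_t(x)=O(\epsilon^2)$ by \eqref{eq:taylor}. Dominated convergence, applied to $R/\epsilon$, settles the first integral.

For the second, fix $\eta>0$ and choose a polynomial map $\Pi$ with $|J\phi-\Pi|\le\eta$ on $I\times E$. The total variation of $\sigma_t$ is at most $2e^{CT}$, so \eqref{eq:KR} gives
\[
|\langle\sigma_t,J\phi_t\cdot\Delta_t\rangle|\le c\,\big(\eta+\|\sigma_t\|_K\|\Pi_t\|_E\big)\,\|\Delta_t\|_E .
\]
By Lemma~\ref{lem:stab}, the integral of the right-hand side is at most $c\,\eta\,\epsilon+c_\eta\epsilon^2$. Since $\eta$ is arbitrary, the claim follows.

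Now divide \eqref{eq:opt} and \eqref{eq:incr} by $\epsilon$ and let $\epsilon\to0$. The function $t\mapsto\Ham_t(w,\mu_t,\phi_t)$ is continuous, so we obtain $\Ham_\tau(w,\mu_\tau,\phi_\tau)\le\Ham_\tau(u_\tau,\mu_\tau,\phi_\tau)$. The choice of $\tau$ did not depend on $w$, and \eqref{eq:max} follows.
\end{proof}

\section{Passage to Measure-Valued Costates}

It remains to rewrite Theorem~\ref{th:main} in the two forms used in \cite{PS25}.

\subsection{Hamiltonian System}

Let $(x,y,p,q)$ be the coordinates on $\mathbb{CB}\doteq(\R^n\times\R^+)\times(\R^{n+1})^*$, and let $\pi^1,\pi^2$ be the projections to $(x,y)$ and $(p,q)$. The set $\mathcal P_c(\mathbb{CB})$ of compactly supported probability measures carries the quadratic Kantorovich distance. The barycentric projection $\beta$ of \cite{PS25} is given by $\langle\beta(\rho),\zeta\rangle=\int y\,\zeta(x)\dd\rho(x,y)$. For $\gamma\in\mathcal P_c(\mathbb{CB})$ and $w\in U$, set
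\begin{align*}
H_t(w,\gamma)&\doteq\int[\,p\ \ yq\,]\cdot V_t\big(w,\beta(\pi^1_\sharp\gamma),x\big)\dd\gamma(x,y,p,q),\\
h^\gamma(x)&\doteq\int[\,p'\ \ y'q'\,]\cdot\fd{V_t}\big(w,\beta(\pi^1_\sharp\gamma),x',x\big)\dd\gamma(x',y',p',q'),\\
\vec H_t(w,\gamma)&\doteq\big(F,\ \ yG,\ \ -p\,D_xF-yq\,\nabla_xG-y\,\nabla h^\gamma,\ \ -q\,G-h^\gamma\big).
\end{align*}
In the last line, $F$ and $G$ are evaluated at $(t,w,\beta(\pi^1_\sharp\gamma),x)$. The field $\vec H$ is the symplectic gradient of $\delta H/\delta\gamma=p\cdot F+yq\,G+y\,h^\gamma$.

\begin{theorem}[PMP for problem $(P)$: Version I]\label{th:I}
Under the hypotheses of Theorem~\ref{th:main}, there is a curve $\gamma\in\mathcal C(I;\mathcal P_c(\mathbb{CB}))$ that solves
\begin{equation}\label{eq:ham}
\begin{cases}
\partial_t\gamma_t+\nabla_{(x,y,p,q)}\cdot\big(\vec H_t(u_t,\gamma_t)\,\gamma_t\big)=0,\qquad \pi^1_\sharp\gamma_0=\vartheta\otimes\delta_1,\\[3pt]
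\pi^2_\sharp\gamma_T=\Big((x,y)\mapsto-\big[\,y\,\nabla_\mu\ell(\mu_T,x)\ \ \ \fd\ell(\mu_T,x)\,\big]\Big)_\sharp\,\pi^1_\sharp\gamma_T .
\end{cases}
\end{equation}
It satisfies $\beta(\pi^1_\sharp\gamma_t)=\mu_t$ for all $t$, and $H_t(u_t,\gamma_t)=\max_{w\in U}H_t(w,\gamma_t)$ for a.e.\ $t$.
\end{theorem}

\begin{proof}
Put $h_t=B_t\phi_t$, $X_t=X_{0,t}$, $Y_t=Y_{0,t}$, and define
\[
P_t\doteq Y_t\,\nabla\phi_t(X_t),\qquad Q_t\doteq\phi_t(X_t),\qquad\gamma_t\doteq(X_t,Y_t,P_t,Q_t)_\sharp\vartheta .
\]
The four maps are continuous on $I\times\spt\vartheta$, so $\gamma\in\mathcal C(I;\mathcal P_c(\mathbb{CB}))$. The boundary conditions in \eqref{eq:ham} hold by construction. By Lemma~\ref{lem:dual}, $\beta(\pi^1_\sharp\gamma_t)=\mu_t$ and
\[
\int[\,p\ \ yq\,]\cdot W(x)\dd\gamma_t=\langle\mu_t,J\phi_t\cdot W\rangle
\]
for every locally bounded Borel map $W\colon\R^n\to\R^{n+1}$. Hence $H_t(w,\gamma_t)=\Ham_t(w,\mu_t,\phi_t)$, and the maximum condition is \eqref{eq:max}. The same identity shows that $h^{\gamma_t}=h_t$ for $w=u_t$.

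We now check the differential equation. Below, $f,g,h$ and their derivatives are evaluated at $(t,X_t)$. The first equality in \eqref{eq:step} gives $Y_tQ_t=\phi_0-\int_0^tY_r\,h_r(X_r)\dd r$. Therefore
\begin{equation}\label{eq:XYQ}
\dot X=f,\qquad\dot Y=Yg,\qquad\dot Q=-Qg-h .
\end{equation}
Differentiate the integral form of the last equation with respect to the initial point. The matrix $M=D_xX_t$ is invertible and satisfies $\dot M=D_xf\,M$. The gradient of $Q$ is $Y^{-1}PM$, so
\[
\frac{\mathrm d}{\mathrm dt}\big(Y^{-1}PM\big)=-\big(g\,Y^{-1}P+Q\,\nabla g+\nabla h\big)M .
\]
Thus $P$ is absolutely continuous in $t$, and the product rule gives
\begin{equation}\label{eq:P}
\dot P=-P\,D_xf-YQ\,\nabla g-Y\,\nabla h .
\end{equation}
By \eqref{eq:XYQ} and \eqref{eq:P}, each curve $t\mapsto(X_t,Y_t,P_t,Q_t)$ is an integral curve of $\vec H_t(u_t,\gamma_t)$. Differentiating a test function along these curves and integrating against $\vartheta$ gives the continuity equation in \eqref{eq:ham}.
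\end{proof}

\subsection{Adjoint Balance Laws}

The second version involves signed measures $\psi=[\psi_1\ \cdots\ \psi_n]$ and $\xi$ that solve, in the sense of distributions,
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_t\psi_i+\nabla_x\cdot(f\psi_i)=-\sum_{j}(\partial_{x^i}f^j)\,\psi_j-(\partial_{x^i}g)\,\xi-(\partial_{x^i}h^{\psi,\xi})\,\mu,\qquad 1\le i\le n,\\[3pt]
\partial_t\xi+\nabla_x\cdot(f\xi)=-h^{\psi,\xi}\,\mu,\\[3pt]
\psi_T=-\nabla_\mu\ell(\mu_T)\,\mu_T,\qquad\xi_T=-\fd\ell(\mu_T)\,\mu_T,
\end{cases}
\end{equation}
where
\[
h^{\psi,\xi}_t(x)\doteq\sum_{j=1}^n\int\fd{F^j_t}(u_t,\mu_t,x',x)\dd(\psi_j)_t(x')+\int\fd{G_t}(u_t,\mu_t,x',x)\dd\xi_t(x').
\]
The corresponding Hamiltonian is
\[
\mathcal H_t(w,\psi,\xi)\doteq\sum_{i=1}^n\langle\psi_i,F^i_t(w,\mu_t)\rangle+\langle\xi,G_t(w,\mu_t)\rangle .
\]

\begin{theorem}[PMP for problem $(P)$: Version II]\label{th:II}
Under the hypotheses of Theorem~\ref{th:main}, the measures $\psi_t=\nabla\phi_t\,\mu_t$ and $\xi_t=\phi_t\,\mu_t$ solve \eqref{eq:sys}, and
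\[
\mathcal H_t(u_t,\psi_t,\xi_t)=\max_{w\in U}\mathcal H_t(w,\psi_t,\xi_t)\qquad\text{for a.e. }t\in I .
\]
\end{theorem}

\begin{proof}
By definition, the terminal conditions hold, $h_t^{\psi,\xi}=B_t\phi_t=h_t$, and $\mathcal H_t(w,\psi_t,\xi_t)=\Ham_t(w,\mu_t,\phi_t)$. So the maximum condition is again \eqref{eq:max}. For $\zeta\in\mathcal C^1(\R^n)$, Lemma~\ref{lem:dual} gives
\[
\langle\psi_t,\zeta\rangle=\int P_t\,\zeta(X_t)\dd\vartheta,\qquad\langle\xi_t,\zeta\rangle=\int Y_tQ_t\,\zeta(X_t)\dd\vartheta .
\]
Differentiate in $t$, using $\dot X=f$, \eqref{eq:P} and $\frac{\mathrm d}{\mathrm dt}(YQ)=-Yh$. This gives the weak form of \eqref{eq:sys}.
\end{proof}

\begin{remark}
System \eqref{eq:sys} has no other solution with uniformly bounded supports and total variations. Indeed, let $\nu$ be the difference of two such solutions, and let $\Sigma$ be the difference of their right-hand sides. Then $\nu_T=0$ and $\|\Sigma_r\|_{TV}\le c\|\nu_r\|_{TV}$. The summation used for Lemma~\ref{lem:dual}, applied to the test functions $\zeta\circ X_{t,r}^{-1}$ for $r\in[t,T]$, gives
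\[
\langle\nu_t,\zeta\rangle=-\int_t^T\langle\Sigma_r,\zeta\circ X_{t,r}^{-1}\rangle\dd r .
\]
Hence $\|\nu_t\|_{TV}\le c\int_t^T\|\nu_r\|_{TV}\dd r$, and $\nu=0$.
\end{remark}

\begin{remark}\label{rem:misprints}
Our formulas differ from the printed ones in \cite{PS25} in two places.
\begin{enumerate}
\item The field $\vec H$ is meant there to be the symplectic gradient of $H$, as it is here; see \cite[Proposition~1]{PS25}. In its printed expansion, $(x,y)$ and $(x',y')$ are interchanged inside the integrals.
\item In the printed adjoint system, the terms containing $h^{\psi,\xi}$ have a plus sign.
\end{enumerate}
Both corrections are necessary, as the following example shows.
\end{remark}

\begin{example}\label{ex}
Let $n=1$, $T=2$, $U=[0,1]$ and $\vartheta=\frac12(\delta_{-1}+\delta_0)$. Choose a smooth function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Choose $\alpha\in\mathcal C_c^\infty(\R)$ with $\alpha(s)=s$ on $[-1,1]$. The data
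\[
F=(1-\chi(x))\,\alpha\big(2\langle\mu,\chi\rangle-1\big),\qquad G=u\,(1-t)^+\chi(x),\qquad\ell(\mu)=\big\langle\mu,\,x(1-\chi)-1\big\rangle
\]
satisfy \ref{A1} and \ref{A2}.

Under any control, the left atom stays at $-1$. Its mass is $y_t/2$, where $1\le y_t<2$ and $y_t$ is constant on $[1,2]$. The right atom keeps its mass and moves with speed $y_t-1$, so its final position satisfies $x_2\ge y_2-1$. The cost is $(x_2-y_2-1)/2\ge-1$, with equality for $u\equiv0$. This control is therefore optimal.

Along it, $\mu_t=\vartheta$, $f=g=0$, $\fd G=0$ and $\fd F(x,x')=2(1-\chi(x))\chi(x')$. Since $\chi'$ vanishes at both atoms, \eqref{eq:sys} gives $\psi_t=-\frac12\delta_0$, $h^{\psi,\xi}=-\chi$ and $\xi_2=\vartheta$. Thus
\[
\mathcal H_t(w,\psi_t,\xi_t)=w\,(1-t)^+\,\xi_t(\{-1\}),\qquad\xi_t(\{-1\})=\frac{t-1}{2},
\]
and $w=0$ is a maximizer, as Theorem~\ref{th:II} requires.

With the opposite sign of the nonlocal terms, one gets $\xi_t(\{-1\})=(3-t)/2>0$ instead. With the variables in $\vec H$ interchanged, its last component vanishes at $x=-1$. Then $q$ keeps its terminal value $1$ there, and $H_t(w,\gamma_t)=w(1-t)^+/2$. In either case the optimal control would violate the maximum condition for all $t<1$.
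\end{example}

\section{Conclusion}

Under \ref{A1} and \ref{A2}, the maximum principle for $(P)$ follows from the weak formulation \eqref{eq:weak}, once the test function is chosen to solve the linear equation \eqref{eq:adj}. Only a Lipschitz estimate is needed for the perturbed trajectory. The Hamiltonian measure and the adjoint measures of \cite{PS25} are both built from this test function and its gradient. We have not considered state constraints, nonsmooth costs or unbounded supports; for conservative dynamics, these are treated in \cite{UT26}.

\end{document}
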